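# Distributed Sensing under a Sparse Filtering Model: It Is Undecidable Whether Any Design Beats Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors take fixed linear measurements of noisy signals linked by an unknown sparse filter. The first signal is white Gaussian, and the filter is drawn from a given, finitely described distribution. We compare the least mean-square error $D$ attainable on long signals with the error $D_{\rm rand}$ of random measurement matrices. Fix positive rational sampling rates with $R_1<1$ and $R_1+R_2\ge1$, and any $0<\eta<1/2$. We prove that no algorithm can tell the models with $D\le\eta D_{\rm rand}$ from those with $D\ge(1-\eta)D_{\rm rand}$. In particular, $D$ cannot be approximated within any constant factor, although this is easy at all other positive rates. The noise level and the number of taps are part of the input. For multiband sources, two taps suffice. In contrast, random sampling with any fixed excess rate at the first sensor comes within a constant factor of an explicit lower bound.

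## 1. Introduction

Suppose that one sensor records a signal and another records a sum of a few delayed and attenuated copies of it. Each sends fixed linear measurements to a decoder that wants both signals. Hormati, Roy, Lu and Vetterli [1] introduced this problem as a sampling counterpart of Slepian–Wolf coding [2]. They showed that signals of length $N$ linked by a $K$-sparse filter can be recovered almost surely from $N+O(K)$ measurements, shared almost arbitrarily between the sensors. They also proposed a denoising step for imperfect data. This leaves open how small the error can be made in noise, and by which measurements.

Random matrices give a benchmark that requires no design. We show that, in general, it is impossible to determine whether this benchmark is almost optimal or can be beaten by an arbitrarily large factor (Theorem 1). Since $0\le D\le D_{\rm rand}$, this is the widest possible gap. The result covers every positive rational rate pair in the asymptotic region $R_1+R_2\ge1$ of [1], including its boundary, provided the first sensor compresses at all. It follows that every algorithmic method of proving lower bounds on $D$ fails by an arbitrarily large factor on some model.

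The optimal design of distributed linear measurements was studied for known statistics in [3, 4], and a finite-dimensional version is NP-hard [5]. Noise sensitivity for a single encoder was studied in [6], and frames for random erasure patterns in [7]. Uncomputability is known for the capacity of channels with memory [8], and a recent preprint obtains it for Gaussian networks from nonlocal games [9]. Our statement has the form of Håstad's approximation resistance [10], with undecidability in place of NP-hardness.

The proof rests on $\mathrm{MIP}^*=\mathrm{RE}$ [11] and on parallel repetition [12]. It also borrows the representation of quantum strategies by subspaces [13], biased random subsets together with Russo's formula [14], and dummy questions [15]. The main new step is to extract a strategy for a nonlocal game from any measurement matrices whose error is noticeably below the benchmark.

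Section 2 sets up the model. Section 3 gives a lower bound and analyzes random sampling. Section 4 proves the main theorem, and Section 5 applies the construction to two-path propagation.

## 2. The Correlation Model

We write $H$ for the circulant matrix of a filter $h$, and $H(f)$, $0\le f\le1$, for its response at angular frequency $\pi f$.

**Definition 1 (Noisy Correlation Model).** A *model* consists of a rational noise level $\sigma\in(0,1]$ and a filter distribution. This distribution is a finite mixture with rational weights. Each component fixes $K$ distinct integer delays and draws the $K$ coefficients uniformly from a cube with rational corners. Every filter in the support satisfies $|H(f)|\le1$ for all $f$. For each length $N$, the vectors $x_1,z_1,z_2\in\mathbb R^N$ are standard Gaussian, independent of each other and of $h$, and
$$x_2=Hx_1,\qquad y_i=x_i+\sigma z_i\quad(i=1,2).$$

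A model is a finite object that does not depend on $N$. Its signal and coefficient distributions are non-singular, as required in [1].

Fix rates $R_1,R_2\in(0,1]$. Sensor $i$ sends $A_iy_i$, where $A_i$ has $M_i=\lceil R_iN\rceil$ rows, which we may take to be orthonormal. The sensors and the decoder know the model but not $h$.

**Definition 2 (Optimal Distortion).**
$$D=\liminf_{N\to\infty}\ \inf_{A_1,A_2,\ \rm decoder}\ \frac1N\,\mathbb E\big(\|x_1-\hat x_1\|^2+\|x_2-\hat x_2\|^2\big).$$

Let $e(A,H)$ be the same normalized error for fixed $A=(A_1,A_2)$ and fixed $H$, when the decoder is told $H$. Note that $e\le2$.

**Definition 3 (Random Sampling).** $D_{\rm rand}=\limsup_N\mathbb E\,e(A,H)$, where $A_1,A_2$ are independent and uniformly distributed among the matrices with orthonormal rows.

Proposition 1 below shows that this error is attainable without being told $H$. Throughout,
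$$\rho=1-R_1,\qquad \Delta=R_1+R_2-1,\qquad n=N-M_1,$$
and the columns of the $N\times n$ matrix $U$ form an orthonormal basis of $\ker A_1$. We call a matrix with orthonormal columns an *isometry*. Terms $O(1)$ and $o(1)$ refer to $N\to\infty$ with everything else fixed.

## 3. Bounds

### 3.1 Informed Decoding

For a matrix $X$, put $\varphi_\sigma(X)=\sigma^2\operatorname{tr}(X^TX+\sigma^2I)^{-1}$. We use three elementary facts.

- A perturbation of rank $k$, or the deletion of $k$ columns, changes $\varphi_\sigma$ by at most $k$. This follows from interlacing.
- Each singular value enters $\varphi_\sigma$ through a decreasing $1/\sigma$-Lipschitz function.
- For every orthogonal projection $\Pi$,
$$\varphi_\sigma(X)\ge\operatorname{tr}\Pi-\sigma^{-2}\|X\Pi\|_F^2. \tag{1}$$
Indeed, $\sigma^2(X^TX+\sigma^2I)^{-1}$ is positive and dominates $I-X^TX/\sigma^2$.

**Lemma 1.** *Let $\|H\|,\|H'\|\le1$.*

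*(a) $\varphi_\sigma(A_2HU)\le Ne(A,H)\le2\sigma^2N+4\varphi_\sigma(A_2HU)$.*

*(b) Deleting $k$ measurements increases $Ne$ by at most $2k$.*

*(c) $|e(A,H)-e(A,H')|\le 6\|H-H'\|_F/(\sigma\sqrt N)$.*

*Proof.* (a) Let $P_1=A_1^TA_1$ and $\zeta=U^Tx_1$. If the decoder is also given $A_1x_1$ and $z_1$, it observes the standard Gaussian vector $\zeta$ through $A_2HU$ in white noise of variance $\sigma^2$. This gives the lower bound.

For the upper bound, the decoder forms
$$A_2y_2-A_2HP_1y_1=A_2HU\zeta+\nu,\qquad \nu=\sigma A_2(z_2-HP_1z_1). \tag{2}$$
The noise $\nu$ is independent of $\zeta$ and has covariance at most $2\sigma^2I$. A linear estimate $\hat\zeta$ therefore has error at most $2\varphi_\sigma(A_2HU)$. Take $\hat x_1=P_1y_1+U\hat\zeta$ and $\hat x_2=H\hat x_1$.

(b) The posterior covariance of $(x_1,x_2)$ is at most $2I$, and it changes by a matrix of rank at most $k$.

(c) Let $T=\binom IH$ and $B=\operatorname{diag}(A_1,A_2)T$. The optimal decoder for $H$ is
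$$\mathcal L(H)=T(B^TB+\sigma^2I)^{-1}B^T,$$
which has norm at most $1/\sigma$. Using it on data generated by $H'$ changes the root-mean-square error by at most $(1+1/\sigma)\|H-H'\|_F$. By symmetry, $\sqrt e$ changes by at most $2\|H-H'\|_F/(\sigma\sqrt N)$. Now use $e\le2$. ∎

**Proposition 1.** *For every model, $D=\liminf_N\inf_A\mathbb E_h\,e(A,H)$. In particular, $D\le D_{\rm rand}$.*

*Proof.* Revealing $H$ can only help. For the other direction we use common Fourier coefficients, as in [1].

Let all delays lie in $[-\ell,\ell]$, and fix $2\ell+1$ distinct frequencies in $(0,1)$. Both sensors send the $\lfloor\sqrt N\rfloor$ unitary DFT coefficients nearest to each of these frequencies, in place of $O(\sqrt N)$ rows of $A_i$. By Lemma 1(b), losing those rows costs $o(1)$.

The average of $Y_2[k]\overline{Y_1[k]}$ over each group converges in probability to the response at its frequency. Solve the resulting fixed Vandermonde system and take a nearest filter in the support of the model. This gives $\hat H$ with $\|\hat H\|\le1$ and $\|\hat H-H\|\to0$ in probability.

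The map $\mathcal L$ is Lipschitz in operator norm, with a constant depending only on $\sigma$. By Cauchy–Schwarz, applying $\mathcal L(\hat H)$ instead of $\mathcal L(H)$ to the remaining measurements changes the normalized error by $o(1)$. ∎

### 3.2 Random Sampling

Let $\mu$ be the decreasing rearrangement of $|H(f)|$ on $[0,1]$, and put
$$I_r(H)=\int_0^r\frac{\sigma^2}{\sigma^2+\mu(x)^2}\,dx,\qquad D_*=\mathbb E_h\,I_\rho(H).$$

**Proposition 2.** *Let $R_1<1$, $\Delta\ge0$ and $0<\xi<\rho$. Then $D\ge D_*\ge\rho\sigma^2/2$, and*
$$D_{\rm rand}(R_1+\xi,R_2)\le\frac{2D_*+7\sigma^2}{\xi(\Delta+\xi)},$$
*where $D_*$ and $\Delta$ refer to $(R_1,R_2)$. At the rates $(R_1,R_2)$ themselves, $D_{\rm rand}\le CD_*^{1/3}$, and $D_{\rm rand}\le CD_*^{1/2}$ if $\Delta>0$. Here $C$ depends only on the rates.*

*Proof.* The singular values of $A_2HU$ are dominated by the $n$ largest singular values of $H$. Lemma 1(a) then gives $D\ge D_*$. The bound on $D_*$ follows from $\mu\le1$.

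For the upper bounds we show that, for any piecewise continuous response bounded by 1 and any $0<\xi<r\le\rho$,
$$\limsup_N\mathbb E_A\,e(A,H)\le\rho-r+2\xi+\frac{2I_r(H)+7\sigma^2}{\xi(\Delta+\xi)}. \tag{3}$$
The argument adapts the oversampling analysis of [16]. If $Z$ consists of $p\ge q+2$ rows of a uniformly random $N\times q$ isometry, then
$$\mathbb E(Z^TZ)^{-1}=\frac{N-q-1}{p-q-1}\,I. \tag{4}$$
To see this, write the isometry as $G(G^TG)^{-1/2}$ with $G$ Gaussian, and use rotation invariance and the mean of an inverse Wishart matrix.

Give sensor 1 another $\xi N+O(1)$ random rows. By Lemma 1(b), this accounts for the term $2\xi$. Now $n=(\rho-\xi)N+O(1)$, and $c=N/(M_2-n-1)$ tends to $1/(\Delta+\xi)\ge1$.

Write $HU=WS$, with $W$ an $N\times n$ isometry, and apply the pseudoinverse of $A_2W$ to (2). The result is $S\zeta+\nu'$. By (4), the covariance of $\nu'$, averaged over $A_2$, is at most $2c\sigma^2I$. The estimate $\hat x_2=HP_1y_1+W(S\zeta+\nu')$ thus has error at most $6c\sigma^2N$.

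Let $U'$ consist of the first $n'=(r-\xi)N+O(1)$ columns of $U$. Linear estimation of $\zeta$ gives an error on $x_1$ of at most
$$\sigma^2N+\varphi_{\sqrt{2c}\,\sigma}(HU)\le\sigma^2N+(n-n')+2c\,\varphi_\sigma(HU').$$

Let $Z$ hold the coordinates of $U'$ along the top $k=\lfloor rN\rfloor$ right singular vectors of $H$. Let $\Sigma$ be the diagonal matrix of the corresponding eigenvalues of $H^TH+\sigma^2I$. Then
$$\big(U'^T(H^TH+\sigma^2I)U'\big)^{-1}\preceq(Z^T\Sigma Z)^{-1}\preceq Z^+\Sigma^{-1}(Z^+)^T,$$
where the last step is the Gauss–Markov inequality. By rotation invariance and (4),
$$\mathbb E\,\varphi_\sigma(HU')\le \frac{N}{k-n'-1}\,\sigma^2\operatorname{tr}\Sigma^{-1}=\big(I_r/\xi+o(1)\big)N.$$
This proves (3).

Take $r=\rho$ and average over $h$. Without the term $2\xi$, this is the bound at rate $R_1+\xi$. The remaining claims follow by optimizing $\xi$, using $\sigma^2\le2D_*/\rho$ and $D_{\rm rand}\le2$. ∎

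Outside the range of Proposition 2, a constant-factor estimate is immediate. If $\Delta<0$, then $-\Delta\le D\le2$. If $R_1=1$, then $\sigma^2/3\le D\le2\sigma^2$.

## 4. Undecidability of Optimal Sensing

In this section the rates are rational, $0<R_1<1$ and $\Delta\ge0$.

### 4.1 Games

Let $\tau$ denote the normalized trace. A *submeasurement* is a family of positive semidefinite matrices whose sum is at most $I$. A *projective measurement* is a family of orthogonal projections whose sum is $I$. The *entangled value* of a two-player game is the supremum of the winning probabilities of finite-dimensional quantum strategies. We use two known results.

**$\mathbf{MIP^*=RE}$ [11, Section 12.2].** From a Turing machine $\mathcal M$ one can compute a finite game, with a rational distribution of question pairs $(x,y)$, that has the following properties.

- If $\mathcal M$ does not halt, the entangled value is at most $1/2$.
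- If $\mathcal M$ halts, there are projective measurements $(X^x_a)_a$ and $(Y^y_b)_b$ on a common finite-dimensional space. For every pair $(x,y)$ that is asked they commute, and $X^x_aY^y_b=0$ whenever $(a,b)$ is rejected.

The second property describes the perfect projective, consistent and commuting strategy of [11], restricted to the support of its state.

**Parallel repetition [12, Theorem 1].** A *projection game* is one in which the answer of one player determines the accepted answer of the other. There are universal constants $c,C>0$ such that, if a projection game has entangled value $1-\varepsilon$, its $k$-fold repetition has entangled value at most $(1-C\varepsilon^c)^{k/2}$.

**Lemma 2.** *Given $\mathcal M$, a rational $s\in(0,1)$ and an integer $m_0$, one can compute:*

- *disjoint question sets $\mathcal U,\mathcal V$ of equal size $m\ge m_0$, with a nonempty finite answer set for each question;*
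- *a rational distribution of pairs $(u,v)\in\mathcal U\times\mathcal V$ with uniform marginals;*
- *maps $\pi=\pi_{uv}$ from the answers to $v$ to the answers to $u$.*

*They have the following properties.*

*(i) For functions $F$ on $\mathcal U$ and $G$ on $\mathcal V$ with values in a Euclidean space,*
$$\mathbb E\langle F(u),G(v)\rangle\le\langle\mathbb EF,\mathbb EG\rangle+s\|F\|_{L^2}\|G\|_{L^2}.$$

*(ii) If $\mathcal M$ halts, there are real projective measurements $(P^q_a)_a$, $q\in\mathcal U\cup\mathcal V$, on a common finite-dimensional space. They satisfy $\tau(P^u_a)\le s$, and $P^u_a=\sum_{b:\pi(b)=a}P^v_b$ for every pair that is asked.*

*(iii) If $\mathcal M$ does not halt, all real submeasurements $(A^u_a)_a,(B^v_b)_b$ of any common dimension satisfy*
$$\mathbb E\sum_b\tau(A^u_{\pi(b)}B^v_b)\le s.$$

*Proof.* Start from the game of [11]. If some asked pair has no accepted answer, then $\mathcal M$ does not halt. In that case use instead the game in which one player must guess the other's uniformly random question bit, which has value $1/2$.

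*Making a projection game.* One player receives $v=(x,y)$ and must return an accepted pair $(a,b)$. The other receives $u=(1,x)$ or $u=(2,y)$, with equal probability, and must repeat the corresponding answer. If $\mathcal M$ halts, the products $X^x_aY^y_b$ give the identity in (ii). Regarding $\mathbb C^k$ as $\mathbb R^{2k}$ makes all matrices real.

Suppose a strategy for the new game fails with probabilities $\varepsilon_1,\varepsilon_2$ on the two kinds of question. We may assume it is projective, with state $\psi$. In the original game, let the first player draw $y'$ conditionally on $x$, use the measurement for $(x,y')$, and return $a$. Let the second player use the measurement for $(2,y)$.

Write $C^{xy}_a$ for the first marginal of the measurement for $(x,y)$. The vectors $(C^{xy}_a\psi)_a$ and $(C^{xy'}_a\psi)_a$ both lie at root-mean-square distance $\sqrt{2\varepsilon_1}$ from the corresponding vector for the question $(1,x)$. By the triangle inequality, the original game is lost with probability at most
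$$(\sqrt{\varepsilon_2}+\sqrt{8\varepsilon_1})^2\le9(\varepsilon_1+\varepsilon_2).$$
So if $\mathcal M$ does not halt, the new game has entangled value at most $35/36$.

*Reducing the value.* Repeat the game until this bound falls below $s$. Tensor products preserve the identity in (ii). Property (iii) follows by using a maximally entangled state.

*Mixing.* Replace $v$ by $k\ge s^{-2}$ independent questions $v_1,\dots,v_k$, all of which are answered. Replace $u$ by $(i,u)$, where $i$ is uniform and $u$ is drawn conditionally on $v_i$. Only the $i$th answer is checked.

Tensor products again preserve the identity in (ii). Property (iii) is preserved by fixing $i$ and averaging over the other $v_j$. If $G$ has mean zero, the functions $\mathbb E[G\mid v_i]$ are orthogonal. Hence $\|\mathbb E[G\mid i,u]\|_{L^2}^2\le\|G\|_{L^2}^2/k$, which gives (i).

*Normalizing.* Append to every answer a label in $\{1,\dots,\lceil1/s\rceil\}$, and require the two labels to agree. Tensoring with the coordinate measurement gives $\tau(P^u_a)\le s$, and the winning probability cannot increase. Finally, split each question into a number of copies proportional to its probability, and ask a uniformly random copy. This makes both marginals uniform on $m$ questions, with $m$ as large as desired, and preserves (i)–(iii). ∎

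### 4.2 Ideal Filters

We first use step responses. For these, $D$ means the informed error in Proposition 1.

Fix a rational $0<\gamma<1/60$ and put
$$\delta=\gamma^3,\qquad t=\gamma^{-4},\qquad s=\gamma^{10}.$$
Apply Lemma 2 with $m\ge1/\rho$, and set
$$(w,\alpha)=\begin{cases}(\Delta,\,1)&\text{if }\Delta>0,\\(R_1,\,1/m)&\text{if }\Delta=0,\end{cases}\qquad \beta=\frac w{2m},\qquad d=\frac{3\delta\beta}2.$$
Thus $\beta\le\rho/2$ and $m\beta\le R_1/2$. With $\xi=\gamma d/4$, choose a rational $\sigma_0>0$ so small that
$$\frac{9\sigma_0^2}{\xi^2}\le\frac{\gamma d}2,\qquad18m^2\sigma_0^2\le\gamma d,\qquad g:=\sigma_0\sqrt{\frac m{\gamma\alpha}}\le1.$$
Choose integers $L\ge2/(\gamma d)$ and $\Lambda\ge6/(\gamma d\sigma_0)$. Put $\lambda_j=\Lambda^{2j}$ and $\sigma=\sigma_0/\lambda_L$.

A *profile* assigns to each question $q$ a probability vector $p_q$ on its answers. Given a profile, divide the frequency interval $[0,1]$ into:

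- a *reference band* of length $\rho-\beta$;
- one band of length $\beta$ for each of the $2m$ questions $q$, split into subbands $(q,a)$ of length $\beta p_q(a)$;
- a remainder.

Let $E_0$ and $E_{q,a}$ be the projections onto the reference band and the subbands. They are diagonal in the real Fourier basis, and an interval of length $l$ contains $lN+O(1)$ basis vectors.

The random filter is drawn as follows. Draw $(u,v)$ from the game. Independently, draw $j$ uniformly from $\{1,\dots,L\}$ and $\theta$ uniformly from $[\delta,2\delta]$. Form a set $J$ by including each answer to $u$ independently with probability $\theta$. Put
$$H=\frac{\lambda_jE_0+E_S+gE_W}{\lambda_L},\qquad E_S=\sum_{a\notin J}E_{u,a},\qquad E_W=\sum_{b:\,\pi(b)\in J}E_{v,b}. \tag{5}$$
The filter thus replaces a few subbands of $u$ by weak versions of the matching subbands of $v$. There are finitely many outcomes $(u,v,j,J)$, and their probabilities are rational. Write $\bar\theta=3\delta/2$, so that $\mathbb E\,p_u(J)=\bar\theta$ and $d=\bar\theta\beta$.

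**Proposition 3.** *For the filters (5):*

*(a) Every profile has $D_{\rm rand}\le(1+\gamma)d$.*

*(b) If $\mathcal M$ halts, the profile $p_q(a)=\tau(P^q_a)$ has $D\le17\gamma d$.*

*(c) That profile also has $D_{\rm rand}\ge(1-7\gamma)d$.*

*(d) If $\mathcal M$ does not halt, every profile has $D\ge(1-7\gamma)d$.*

*Proof of (a).* The response is at least $1/\lambda_L$ on a set of length $r=\rho-\beta p_u(J)>\xi$. Hence $I_r\le\sigma_0^2$. By (3), the error is at most $\beta p_u(J)+\gamma d$. Average over the filter.

*Proof of (b).* Take a direct sum of copies of the measurements in Lemma 2(ii), of total dimension $\beta N-O(1)$. For each $q$, choose an isometry $W_q$ that maps the range of $P^q_a$ into subband $(q,a)$ for every $a$. Put
$$U_0=(2m)^{-1/2}\sum_qW_q .$$
This is an isometry, and $U_0^TE_{q,a}U_0=P^q_a/(2m)$.

Let $U$ consist of a basis of the reference band and the columns of $U_0$. We may ignore the $O(1)$ columns that must be added or removed to obtain exactly $n$. Sensor 1 measures the orthogonal complement of $U$. With $P=\sum_{a\in J}P^u_a$, Lemma 2(ii) gives
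$$U_0^TE_SU_0=\frac{I-P}{2m},\qquad U_0^TE_WU_0=\frac P{2m}.$$

If $\Delta>0$, sensor 2 sends all Fourier coordinates in the reference and question bands, whose total length is $R_2-\beta$. If $\Delta=0$, it uses the rows of $U^T$.

In both cases, $\beta p_u(J)N+O(1)$ singular values of $\lambda_LA_2HU$ have square at least $\alpha g^2/(4m)=\sigma_0^2/(4\gamma)$. The others are at least $1/(2m)$. Therefore
$$\varphi_\sigma(A_2HU)/N\le4m^2\sigma_0^2+4\gamma\beta p_u(J)+o(1).$$
Lemma 1(a) gives $D\le18m^2\sigma_0^2+16\gamma d\le17\gamma d$.

*Proof of (c) and (d).* Steps 1–3 apply to arbitrary $A_1,A_2$. Steps 4 and 5 treat the two cases.

**Step 1: removing the reference band.** Put $T_0=A_2E_0U$ and $T_1=A_2(E_S+gE_W)U$, so that $\|T_1\|\le1$. By Lemma 1(a) and scaling,
$$Ne\ge\varphi_{\sigma_0}(\lambda_jT_0+T_1).$$

Call a singular value of $\lambda_jT_0$ *small* if it is at most $1/\Lambda$, and *intermediate* if it lies in $(1/\Lambda,\Lambda]$. A given singular value of $T_0$ is intermediate for at most one $j$. So the number $k_j$ of intermediate values has mean at most $N/L$.

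Raise the intermediate values to $\Lambda$, which is a change of rank at most $k_j$. Set the small values to zero, which is a change of norm at most $1/\Lambda$. Let $\mathcal K$ and $\mathcal K'$ be the kernel and cokernel of the resulting matrix. After adding $T_1$, we have a block matrix
$$\begin{pmatrix}F_{11}&F_{12}\\F_{21}&G\end{pmatrix}:\ \mathcal K^\perp\oplus\mathcal K\to\mathcal K'^\perp\oplus\mathcal K',$$
with $\|F_{11}^{-1}\|\le1/(\Lambda-1)$ and $\|F_{12}\|,\|F_{21}\|\le1$.

For $x\in\mathcal K$, the vector $(-F_{11}^{-1}F_{12}x,\,x)$ has norm at least $\|x\|$. Its image has norm at most $\|Gx\|+\|x\|/(\Lambda-1)$. By the min–max principle, the $i$th smallest singular value of the block matrix exceeds that of $G$ by at most $1/(\Lambda-1)$. Consequently
$$\mathbb E\,e\ge\frac{\mathbb E\,\varphi_{\sigma_0}(G)}N-\frac1L-\frac3{\Lambda\sigma_0}\ge\frac{\mathbb E\,\varphi_{\sigma_0}(G)}N-\gamma d. \tag{6}$$

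Fix $j$. The spaces $\mathcal K,\mathcal K'$ do not depend on $(u,v,J)$. In orthonormal bases,
$$G=V'^T(E_S+gE_W)V,$$
where $V$ and $V'$ are the restrictions of $U$ to $\mathcal K$ and of $A_2^T$ to $\mathcal K'$. Since $\operatorname{rank}T_0\le(\rho-\beta)N+O(1)$, the isometry $V$ has $n_0\ge\beta N-O(1)$ columns. If $\Delta=0$, then $V'$ has $n_0+O(1)$ columns. Below, $\tau=\operatorname{tr}/n_0$.

**Step 2: directions that only the weak subbands can see.** Let $\Pi_{u,J}$ be the projection onto $\ker(E_SV)$. It depends only on $u$ and $J$, and it increases with $J$. Counting equations gives
$$\kappa:=\mathbb E\,\tau(\Pi_{u,J})\ge\bar\theta-o(1).$$
Define
$$B^v_b=mV^TE_{v,b}V,\qquad B^v=\sum_bB^v_b,\qquad B^v_J=\sum_{b:\,\pi(b)\in J}B^v_b.$$
Since $v$ is uniform, $\mathbb E B^v\preceq I$.

Call a singular value of $V'^TE_W$ *exceptional* if its square exceeds $\alpha/\gamma$. If $\Delta>0$, there are none. If $\Delta=0$, their expected number is at most
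$$m\gamma\,\mathbb E\|E_WV'\|_F^2\le\gamma\bar\theta\,(n_0+O(1)),$$
because each subband of $\mathcal V$ belongs to $E_W$ with probability $\bar\theta/m$.

Let $C_v$ be any projections on $\mathbb R^{n_0}$. Consider the subspace of vectors $x$ that lie in the ranges of both $\Pi_{u,J}$ and $C_v$, and for which $E_WVx$ is orthogonal to the exceptional right singular vectors. On this subspace,
$$\|Gx\|^2\le\frac{g^2\alpha}{\gamma}\|E_WVx\|^2=\frac{\sigma_0^2}{\gamma^2}\langle x,C_vB^v_JC_v\,x\rangle .$$
Applying (1) to it gives
$$\frac{\mathbb E\,\varphi_{\sigma_0}(G)}{n_0}\ge\kappa-\mathbb E\,\tau(I-C_v)-\gamma\bar\theta-\frac{Q}{\gamma^2}-o(1), \tag{7}$$
where $Q=\mathbb E\,\tau(\Pi_{u,J}\,C_vB^v_JC_v)$.

We will arrange that
$$\mathbb E\,\tau(I-C_v)\le1/t,\qquad Q\le2\delta\kappa+3ts+o(1). \tag{8}$$
The right side of (7) is then at least
$$(1-2\gamma)\kappa-\gamma\bar\theta-4\gamma\delta-o(1)\ge(1-6\gamma)\bar\theta-o(1).$$
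Together with (6) and $n_0\ge\beta N-O(1)$, this gives the bound $(1-7\gamma)d$. It remains to prove (8).

**Step 3: extracting a submeasurement.** Write $\mathbb E_\theta$ for expectation over $J$ at fixed $u$ and $\theta$. Define
$$A^u_a=\int_\delta^{2\delta}\mathbb E_\theta\big[\Pi_{u,J\cup\{a\}}-\Pi_{u,J\setminus\{a\}}\big]\,d\theta .$$
Monotonicity gives $A^u_a\succeq0$. Differentiating the product measure, as in Russo's formula, gives
$$\frac{d}{d\theta}\mathbb E_\theta\Pi_{u,J}=\sum_a\mathbb E_\theta\big[\Pi_{u,J\cup\{a\}}-\Pi_{u,J\setminus\{a\}}\big].$$
Hence $\sum_aA^u_a\preceq I$, so $(A^u_a)_a$ is a submeasurement.

Next, $\mathbb E_\theta[1_{a\in J}\Pi_{u,J}]=\theta\,\mathbb E_\theta\Pi_{u,J\cup\{a\}}$ and $\Pi_{u,J\setminus\{a\}}\preceq\Pi_{u,J}$. Averaging over $\theta\in[\delta,2\delta]$ yields
$$\mathbb E[1_{a\in J}\Pi_{u,J}\mid u]\preceq2\delta\,\bar\Pi_u+2A^u_a,\qquad \bar\Pi_u=\mathbb E[\Pi_{u,J}\mid u]. \tag{9}$$

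**Step 4: $\mathcal M$ does not halt.** Let $C_v$ be the spectral projection of $B^v$ onto the eigenvalues at most $t$. Markov's inequality gives the first part of (8).

Put $\tilde B^v_b=C_vB^v_bC_v$ and $\tilde B^v=\sum_b\tilde B^v_b$. Then $(\tilde B^v_b/t)_b$ is a submeasurement, and $\mathbb E\tilde B^v\preceq I$. By (9),
$$Q\le2\delta\,\mathbb E\,\tau(\bar\Pi_u\tilde B^v)+2\,\mathbb E\sum_b\tau(A^u_{\pi(b)}\tilde B^v_b).$$
Lemma 2(i), with the inner product $\tau(X^TY)$, bounds the first expectation by $\kappa+st$. Lemma 2(iii) bounds the second by $ts$. This proves (8), and hence (d).

**Step 5: random matrices.** Take $C_v=I$. Condition on $A_2$ and $E_0U$, which determine $T_0$, and include the remaining randomness of $U$ in all expectations.

Fix $(u,v,J)$. The law of $U$ is invariant under rotations of the coordinates outside $E_0+E_S$, and these rotations leave $\Pi_{u,J}$ unchanged. There are at least $R_1N-O(1)$ such coordinates. For the profile in (b), $E_W$ occupies $\beta p_u(J)N+O(1)$ of them. Therefore
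$$Q\le\frac{m\beta}{R_1}\,\mathbb E\big[p_u(J)\,\tau(\Pi_{u,J})\big]+o(1).$$
Multiply (9) by $p_u(a)$, take the trace and sum over $a$. Since $p_u(a)\le s$, the last expectation is at most $2\delta\kappa+2s$. As $m\beta\le R_1/2$, this proves (8), and hence (c). ∎

### 4.3 Sparse Filters

The probabilities of the outcomes $(u,v,j,J)$ do not depend on the profile. By Lemma 1(c), moving every response by at most $\varepsilon_0=\sigma\gamma d/6$ in $L^2[0,1]$ changes $D$ and $D_{\rm rand}$ by at most $\gamma d$.

We do not know the profile of Proposition 3(b), so we list finitely many rational profiles. Changing a profile only moves the endpoints of the subbands. We can therefore compute a grid such that, for every profile, some listed profile has all its responses within $\varepsilon_0/2$ of the corresponding ones.

For each listed profile, replace each response (5) by a Fejér mean of a sufficiently high common order. This is a filter with finitely many taps and response in $[0,1]$. Shrink it slightly, round its coefficients to rationals, and let them vary uniformly in a tiny cube. All this can be done effectively, keeping $|H|\le1$ and staying within $\varepsilon_0/2$ of (5).

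Each listed profile now gives a model in the sense of Definition 1. By Propositions 1 and 3, we have computed from $\mathcal M$ a rational number $d$ and a finite list of models with two properties:

- **(H)** If $\mathcal M$ halts, some listed model has $D\le18\gamma d$ and $D_{\rm rand}\ge(1-8\gamma)d$.
- **(NH)** If $\mathcal M$ does not halt, every listed model has $D\ge(1-8\gamma)d$ and $D_{\rm rand}\le(1+2\gamma)d$.

**Theorem 1.** *Fix rational rates $0<R_1<1$ and $0<R_2\le1$ with $R_1+R_2\ge1$, and fix $0<\eta<1/2$.*

*(a) No algorithm, given a model that satisfies one of*
$$D\le\eta\,D_{\rm rand}\qquad\text{or}\qquad D\ge(1-\eta)\,D_{\rm rand},$$
*decides which of the two holds.*

*(b) For no constant $C$ is there an algorithm that computes $D$ within a factor $C$ for every model.*

*(c) Suppose an algorithm enumerates valid rational lower bounds on $D$ for each model. Then there is a model with $D\ge(1-\eta)D_{\rm rand}$ on which none of its bounds exceeds $\eta D_{\rm rand}$.*

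*Proof.* Take $\gamma\le\eta/30$. The model in (H) then satisfies the first alternative, and all models in (NH) satisfy the second.

(a) Run the supposed algorithm on all listed models. If $\mathcal M$ does not halt, every run ends with the second alternative. If $\mathcal M$ halts, at least one run does not. The non-halting machines could therefore be enumerated, which is impossible.

(b) Choose $\gamma$ so that also $18\gamma C^2<1-8\gamma$. Approximations within a factor $C$ then separate (H) from (NH).

(c) Suppose there is no such model. In case (NH), every listed model eventually receives a bound above
$$\eta D_{\rm rand}\ge\eta(1-8\gamma)d>18\gamma d.$$
In case (H), one of them never receives a bound above $18\gamma d$. Again the non-halting machines could be enumerated. ∎

## 5. Application

The filters of Section 4.3 have many taps, although their number does not grow with $N$. For multiband signals, the same phenomenon occurs with two propagation paths.

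A *multiband model* also specifies a finite union $\Omega\subset(0,1)$ of rational intervals. The vectors $x_1,z_1,z_2$ are standard Gaussian in the span of the Fourier basis vectors with frequency in $\Omega$. Rates and errors are normalized by the dimension $N_\Omega$ of that span. Lemma 1 and Propositions 1 and 2 hold with $N_\Omega$ in place of $N$. In Proposition 1 the common frequencies are chosen inside $\Omega$, and in Proposition 2 the response is rearranged over $\Omega$ with normalized measure.

**Theorem 2.** *Theorem 1 holds for multiband models with $K=2$.*

*Proof.* Fix a listed profile. The responses (5) are constant, with values in $[0,1]$, on each of finitely many intervals. Let these intervals have rational lengths $l_1,\dots,l_k>0$, which sum to 1.

Choose distinct large odd primes $q_1,\dots,q_k$. By the Chinese remainder theorem, for each response there is an integer $T\ge1$ such that, for all $i$ simultaneously, $\cos(2\pi T/q_i)$ is within $\pi/q_i$ of the value of that response on the $i$th interval.

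Let $\Omega$ be the union of the intervals $[2/q_i,\ 2/q_i+\epsilon l_i]$. For small rational $\epsilon$ they are disjoint, and each of the finitely many functions $\cos(\pi fT)$ is nearly constant on each of them. This function is the response of two taps of size $1/2$ at the delays $\pm T$. Let the two coefficients vary in a tiny square just below $(1/2,1/2)$.

With the primes large enough, and $\epsilon$ and the square small enough, the resulting responses are uniformly within $\varepsilon_0/2$ of the required step values on $\Omega$. The $i$th interval contains $l_iN_\Omega+O(1)$ basis vectors. Proposition 3 uses the frequency layout only through these counts. Hence (H) and (NH) hold, and the proof of Theorem 1 applies. ∎

## 6. Conclusions

Without noise, the sparse filtering model can be sampled at rates given by a simple count of dimensions. With noise, random sampling at any fixed excess rate is within a constant factor of the explicit bound $D_*$. At a prescribed rate pair with $R_1<1$ and $R_1+R_2\ge1$, however, no algorithm can tell in general whether careful design gains almost nothing or gains an arbitrarily large factor.

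These are worst-case statements. The noise levels and distortions in our examples are very small and depend on the instance, and particular channel distributions may well admit exact solutions. We do not know whether the full gap of Theorem 1 occurs for a white source with a bounded number of taps.
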